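# Distributional Soft Control: Exact Convergence Rates and Admissible Temperature Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed temperature, the iterates of the distributional soft Bellman optimality operator are known to converge, with error $O(k\gamma^{k/p})$ in the supremum $p$-Wasserstein distance. We determine the worst-case error up to a factor depending only on $p$, jointly in the iteration count $k$, the discount $\gamma\ge 1/2$, the temperature and the initial error. Its order in $k$ is $\sqrt{k}\,\gamma^k$ for $p=1$ and $\gamma^{k/p}$ for $p>1$. We then let the temperature vary. A bounded schedule $(\alpha_k)$ gives convergence in every MDP with finitely many actions if and only if $\alpha_k$ converges and $\alpha_{k+1}/\alpha_k$ tends to a limit $\beta>\gamma$. If such a schedule vanishes, the iterates tend to the return distribution of the optimal policy that has the largest entropy under the discount $\gamma/\beta$. The best rate that a vanishing schedule can guarantee is $\gamma^{k/(p+1)}$.

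## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return, from which variances, quantiles and other risk measures can be read off. For a fixed policy, its Bellman operator is a contraction. Control is more delicate. Greedy distributional value iteration converges in a finite MDP with a unique optimal policy [3], but tied actions can make it oscillate forever [2].

*Maximum entropy* RL [4, 5] replaces the greedy choice by a softmax. Ma, Chen, Xia, Yang, Zhao and Zhou [1] combined the two ideas in Distributional Soft Actor-Critic (DSAC). Their main theorem states that the iterates of the resulting optimality operator converge at any fixed temperature. Their argument bounds the $p$-Wasserstein distance by a multiple of total variation. That step is valid only for $p=1$, where it leads to the rate $\gamma^{k/2}$. Jhaveri, Wiltzer, Shafto, Bellemare and Meger [6] treat general action spaces, with the entropy bonus averaged over actions, and obtain the rate $k\gamma^{k/p}$. This is the best bound we know of. For policy evaluation, Wang et al. [7] prove a contraction in the Cramér metric.

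A fixed temperature biases the policy, so it is natural to lower the temperature during the iteration. Smirnova and Dohmatob [8] show that the *expected* values then converge under every vanishing schedule. They also show that the value error is $O(\alpha_k)$ when $\liminf\alpha_{k+1}/\alpha_k>\gamma$. Convergence of values does not decide how ties are broken, and so does not give convergence of distributions. Vanishing regularization is known to select particular optimal policies in homotopic mirror descent [9] and along the path of exact regularized solutions [10]. In [6], optimal return distributions are approximated by iterating at fixed small temperatures, with the temperature of the policy decoupled from that of the values.

These results leave a question open: *how fast does distributional soft control really converge, and under which temperature schedules does it converge at all?* We answer both parts.

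### 1.1 Our Contributions

First, we find the worst-case error at a fixed temperature, with matching upper and lower bounds (Theorem 1). The factor $k$ in [6] disappears for $p>1$ and becomes $\sqrt k$ for $p=1$. The dependence on the horizon, the temperature and the initial error is also optimal, and the size of the action space plays no role. The result covers the operators of both [1] and [6].

Second, we characterize the bounded schedules under which the iteration always converges, and we identify the limit (Theorem 2). The theorem of [1] is the case of a constant schedule.

Third, we determine the best rate attainable with a vanishing temperature (Theorem 3).

Our variance estimates follow the total-variance idea of Azar, Munos and Kappen [11]. Liu [12] combines a soft version of that idea with Khasminskii's moment argument to compare the path laws of the regularized optimum and the reference policy. We apply these tools to the error of value iteration. The factor $\sqrt k$ has the same origin as the maximal variation of a bounded martingale, studied by Mertens and Zamir [13].

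## 2 Background

We consider an MDP with standard Borel state and action spaces $\mathcal S,\mathcal A$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. Each pair $(s,a)$ determines a joint law of a reward $R\in[0,1]$ and a next state $s'$. Throughout, $1\le p<\infty$. A constant $C_p$ or $C_q$ depends only on its subscript and may change from line to line.

### 2.1 Maximum Entropy Reinforcement Learning

Fix a reference probability kernel $\nu(\cdot\mid s)$ on $\mathcal A$, and write policies as densities with respect to $\nu$. For finite $\mathcal A$, the usual choice is the uniform law. For a temperature $\alpha>0$ and a bounded function $Q$, put
$$V_Q(s)=\alpha\log\int e^{Q(s,a)/\alpha}\,\nu(da\mid s),\qquad \pi_Q(a\mid s)=e^{(Q(s,a)-V_Q(s))/\alpha}.$$
The soft optimality operator $Q\mapsto\mathbb E[R+\gamma V_Q(s')]$ is monotone, and adding a constant $c$ to its argument adds $\gamma c$ to its value. It therefore has a unique bounded fixed point $Q^*$, with associated $V^*$ and $\pi^*$, and $0\le Q^*,V^*\le H$. Its iterates $Q_j$, with $V_j=V_{Q_j}$, satisfy
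$$Q_0-Q^*\in[l,l']\quad\Longrightarrow\quad Q_j-Q^*,\ V_j-V^*\in[\gamma^jl,\gamma^jl'].\tag{1}$$
We write $\operatorname{span}f=\sup f-\inf f$.

### 2.2 Distributional Reinforcement Learning

Let $\mathcal Z_p$ be the set of kernels $Z(s,a)$ on $\mathbb R$ with uniformly bounded $p$-th moments. Let $d_p$ be the $p$-Wasserstein distance and $\bar d_p=\sup_{s,a}d_p$. The *distributional soft Bellman optimality operator* is
$$\mathcal T^*_\alpha Z(s,a):\overset{D}{=}R+\gamma\big(B_Q(s',a')+Z(s',a')\big),\qquad Q=\mathbb E[Z],\quad a'\sim\pi_Q(\cdot\mid s').$$
The *sampled* bonus of [1] is $B_Q(s,a)=-\alpha\log\pi_Q(a\mid s)$. The *averaged* bonus of [6] is its mean under $\pi_Q(\cdot\mid s)$. All our results hold for either choice. They also hold when the entropy on a finite action set is taken with respect to counting measure (Appendix A.7).

Let $B^*=B_{Q^*}$. The fixed point $Z^*(s_0,a_0)$ is the law under $\pi^*$ of
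$$G=\sum_{t\ge0}\gamma^tR_t+\sum_{t\ge1}\gamma^tB^*(s_t,a_t).$$

For $Z_{k+1}=\mathcal T^*_\alpha Z_k$, the means $Q_k$ follow soft value iteration. Write $\pi_k$ and $B_k$ for the associated policies and bonuses. Let $\mathbb P_k$ be the law of a trajectory that starts at $(s_0,a_0)$ and draws $a_t\sim\pi_{k-t}(\cdot\mid s_t)$ for $1\le t\le k$. Unrolling the operator gives, under $\mathbb P_k$,
$$Z_k(s_0,a_0)\overset D=\sum_{t<k}\gamma^tR_t+\sum_{t=1}^k\gamma^tB_{k-t}(s_t,a_t)+\gamma^kZ_0(s_k,a_k).\tag{2}$$

## 3 Distributional Soft Control at a Fixed Temperature

We first bound the policy errors along a whole trajectory. We then convert that bound into a Wasserstein estimate, which turns out to be optimal.

### 3.1 Policy Errors along a Trajectory

Let $\Delta=\operatorname{span}(Q_0-Q^*)$. The policy used at time $t$ in (2) can differ from $\pi^*$ by about $\gamma^{k-t}\Delta/\alpha$. Adding these errors one at a time costs a factor $k$. However, they cannot all be large, because they are increments of a single bounded submartingale.

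**Lemma 1 (Trajectory Bounds).** *Let $n\le k$ and $q\ge1$. Under $\mathbb P_k$, from any initial pair,*
$$\Big\|\sum_{t=1}^n\gamma^tB_{k-t}(s_t,a_t)\Big\|_q\le C_q(H+\gamma^k\Delta).\tag{3}$$
*If $\Delta\le\alpha$, then also*
$$\sum_{t=1}^k\gamma^{2t}\,\mathbb E\,D_{\rm KL}\big(\pi_{k-t}(\cdot\mid s_t)\,\|\,\pi^*(\cdot\mid s_t)\big)\le(\gamma^k\Delta/\alpha)^2.\tag{4}$$

The whole sum in (4) thus obeys the bound that one would expect for a single term.

**Lemma 2 (Convergence from a Warm Start).** *Let $\gamma\ge1/2$, $\Delta\le\alpha$, $k\ge1$ and $\zeta=\gamma^k\Delta/\alpha$. Then*
$$\bar d_p(Z_k,Z^*)\le C_p\gamma^k\bar d_p(Z_0,Z^*)+C_pH\cdot\begin{cases}\zeta\sqrt{1+k/H},&p=1,\\ \zeta^{1/p},&p>1.\end{cases}$$

### 3.2 The Worst-Case Error

Fix $\gamma$, $\alpha$ and $D>0$. Let $\mathcal E_p(k)$ be the supremum of $\bar d_p(Z_k,Z^*)$ over all MDPs, all reference kernels and all $Z_0\in\mathcal Z_p$ with $\bar d_p(Z_0,Z^*)\le D$. Set
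$$\varepsilon_k=\min\Big\{1,\frac{\gamma^kD}{\alpha}\Big\},\qquad\psi_p(k)=\begin{cases}\varepsilon_k\sqrt{\log(e\,\varepsilon_0/\varepsilon_k)},&p=1,\\ \varepsilon_k^{1/p},&p>1.\end{cases}$$

**Theorem 1 (Exact Rate in the Control Setting).** *For all $\gamma\in[1/2,1)$, $\alpha>0$, $D>0$ and $k\ge1$,*
$$C_p^{-1}\big(\gamma^kD+H\psi_p(k)\big)\le\mathcal E_p(k)\le C_p\big(\gamma^kD+H\psi_p(k)\big).$$
*The lower bound already holds for finite MDPs with two actions and uniform $\nu$.*

For all sufficiently large $k$, the theorem reads
$$\mathcal E_1(k)\asymp\gamma^kD\Big(1+\frac{\sqrt{Hk}}{\alpha}\Big),\qquad\mathcal E_p(k)\asymp H\Big(\frac{\gamma^kD}{\alpha}\Big)^{1/p}\quad(p>1).$$
The hard instance depends on $k$, but the disjoint union of these instances is a single countable MDP that attains the lower bound for every $k$. For $\gamma<1/2$, the same proof gives the upper bound with a constant that also depends on $\gamma$.

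Appendix A contains the proofs.

## 4 Distributional Soft Control with a Varying Temperature

Now let $Z_{k+1}=\mathcal T^*_{\alpha_k}Z_k$, where $\alpha_k>0$. We compute $V_k$, $\pi_k$ and $B_k$ from $Q_k$ at temperature $\alpha_k$, so that (2) remains valid.

### 4.1 The Selected Optimal Policy

Let $Q^\circ$ be the bounded solution of the unregularized equation
$$Q^\circ(s,a)=\mathbb E[R+\gamma V^\circ(s')],\qquad V^\circ(s)=\operatorname*{ess\,sup}_{a\sim\nu(\cdot\mid s)}Q^\circ(s,a).$$
Put $g=V^\circ-Q^\circ$, and let $\mathcal A^\circ(s)=\{a:g(s,a)=0\}$ be the set of optimal actions.

- The MDP is *covered* if $\nu_0:=\inf_s\nu(\mathcal A^\circ(s)\mid s)>0$. A condition of this type is also used in [6].
- It is *gapped* if it is covered and $g$ takes no value in $(0,g_0)$, for some $g_0>0$.

With uniform $\nu$, every MDP with finitely many actions is covered, and every finite MDP is gapped.

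For a covered MDP and $\lambda\in(0,1)$, the map
$$\Phi_\lambda U(s,a)=\lambda\,\mathbb E\Big[\log\int_{\mathcal A^\circ(s')}e^{U(s',a')}\nu(da'\mid s')\Big]$$
is a monotone $\lambda$-contraction on bounded functions. Let $U^\lambda$ be its fixed point, and define
$$\pi^\lambda(a\mid s)\propto\mathbf 1\{a\in\mathcal A^\circ(s)\}\,e^{U^\lambda(s,a)}.$$
The map $\Phi_\lambda$ is the soft optimality operator for zero rewards, unit temperature and discount $\lambda$, restricted to optimal actions. Hence $\pi^\lambda$ is the optimal policy with the largest $\lambda$-discounted entropy. Let $Z^\lambda$ be the law of the ordinary return $\sum_t\gamma^tR_t$ under $\pi^\lambda$.

**Lemma 3 (Policy Selection).** *Suppose that $\alpha_k\to0$ and $\alpha_{k+1}/\alpha_k\to\beta>\gamma$, and let $\lambda=\gamma/\beta$. In a covered MDP, the densities $\pi_k$ are uniformly essentially bounded, and $D_{\rm TV}(\pi_k(\cdot\mid s),\pi^\lambda(\cdot\mid s))\to0$ for every $s$. In a gapped MDP the convergence is uniform in $s$, and its rate is $O(\lambda^k)$ if $\alpha_k=\alpha_0\beta^k$.*

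### 4.2 Admissible and Optimal Schedules

**Theorem 2 (Admissible Schedules).** *Let $\gamma\in(0,1)$. For a bounded sequence of positive temperatures, the following are equivalent.*

1. *The sequence $\alpha_k$ converges, and $\alpha_{k+1}/\alpha_k$ converges to some $\beta>\gamma$.*
2. *In every covered MDP and for every $Z_0\in\mathcal Z_p$, each $Z_k(s,a)$ converges in $d_p$.*
3. *In every gapped MDP and for every $Z_0\in\mathcal Z_p$, the sequence $Z_k$ converges in $\bar d_p$.*

*When these hold, the limit is $Z^*$ at temperature $\lim\alpha_k$ if that temperature is positive, and it is $Z^{\gamma/\beta}$ otherwise. When they fail, there is a counterexample with two actions, uniform $\nu$ and countably many states.*

For example, $\alpha_k=1/(k+1)$ is admissible, and $\alpha_k=\beta^k$ with $\beta\le 1$ is admissible exactly when $\beta>\gamma$. Halving the temperature every $n\ge2$ iterations is not admissible, however large $n$ is.

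Slow cooling leaves a bias of order $\alpha_k$, while fast cooling leaves a policy error of order $\gamma^k/\alpha_k$. The next result gives the best balance.

**Theorem 3 (Optimal Cooling).** *Let $\beta_p=\gamma^{1/(p+1)}$.*

(a) *In a gapped MDP, the schedule $\alpha_k=\alpha_0\beta^k$ with $\gamma<\beta<1$ gives*
$$\bar d_p(Z_k,Z^{\gamma/\beta})=O\big(\beta^k+(\gamma/\beta)^{k/p}\big).$$
*For $\beta=\beta_p$, this is $O(\beta_p^k)$.*

(b) *There are a finite MDP and a $Z_0$ for which no schedule $\alpha_k\to0$ and no $Z_\infty$ satisfy $\bar d_p(Z_k,Z_\infty)=o(\beta_p^k)$.*

## 5 Toy Examples

Two families of MDPs show how a schedule acts on ties. They also supply the counterexamples for Section 4.

There are two actions, $+$ and $-$, and $\nu$ is uniform. The state $\mathsf{start}$ pays $0$ and leads to the state $\mathsf{fork}$. There, action $+$ pays a Bernoulli$(1/2)$ reward and leads to $z_+$, while action $-$ pays $1/2$ and leads to $z_-$. Every later state has one successor, whichever action is taken, and is of one of two kinds:

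- At a *free* state, both actions pay $1$.
- At a *forced* state, action $+$ pays $1$ and action $-$ pays $0$.

These MDPs are gapped, and both actions are optimal at $\mathsf{fork}$. The probability that $\pi_k$ plays $+$ there is $f_k=1/(1+e^{-\ell_k})$, where
$$\ell_k=\big(Q_k(\mathsf{fork},+)-Q_k(\mathsf{fork},-)\big)/\alpha_k.$$

**Chains.** Fix a sequence $\theta_1,\theta_2,\ldots\in\{-1,0,1\}$. Let $z_+$ and $z_-$ be the first states of two disjoint chains. The $t$-th state of the $-$ chain is forced if $\theta_t=1$, and the $t$-th state of the $+$ chain is forced if $\theta_t=-1$. All other chain states are free. Start from point masses at $Q^\circ$. At iteration $j$, a free state $z$ has $V_j(z)=Q_j(z,+)$. A forced state has $V_j(z)=Q_j(z,+)-\alpha_j\eta_j$, where $\eta_j=\log\frac{2}{1+e^{-1/\alpha_j}}$. Therefore
$$\alpha_k\ell_k=\sum_{t=1}^k\theta_t\,\gamma^t\alpha_{k-t}\,\eta_{k-t}.\tag{5}$$

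The *short chain* is the case $\theta=(1,0,0,\dots)$, made finite by merging the free chain states into one absorbing state. Under an admissible vanishing schedule, it has $f_k\to2^{\gamma/\beta}/(1+2^{\gamma/\beta})$. Different cooling speeds thus give different limiting distributions with the same mean.

**The cycle.** Let $z_+$ and $z_-$ be free, each being the successor of the other. Start from point masses at $Q^\circ$, increased by $1$ at $z_+$. Then $V_j(z_+)-V_j(z_-)=(-\gamma)^j$, so
$$\alpha_k\ell_k=(-1)^{k-1}\gamma^k\qquad(k\ge1).\tag{6}$$
The policy at $\mathsf{fork}$ fails to converge unless $\gamma^k/\alpha_k\to0$.

## 6 Conclusions, Discussion and Future Works

We have replaced the convergence theorem of [1] by an error bound that is optimal in all its parameters, and by a necessary and sufficient condition on the temperature schedule. With an admissible vanishing schedule, the unmodified DSAC operator computes the return distribution of an exactly optimal policy.

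The results concern exact operators, so sampling and quantile projection remain to be analyzed. The coverage condition in Section 4 excludes continuous action problems with isolated maximizers, although Theorem 1 applies to them. Finally, our counterexamples for Theorem 2 can be taken finite except when $\alpha_{k+1}/\alpha_k\to\gamma$ and $\alpha_k/\gamma^k\to\infty$. We have not determined which of these borderline schedules converge in every *finite* MDP.

## Appendix A: Proofs

We use three standard facts.

**(P1)** The function $d_p^p$ is jointly convex under mixtures. Also, $d_p(c+c'X,c+c'Y)=|c'|\,d_p(X,Y)$ for constants $c,c'$.

**(P2)** For probability measures $\mu,\mu'$ on one space and a random variable $X$ on it,
$$d_p^p(X_\#\mu,X_\#\mu')\le2^{p-1}\!\int|X|^p\,d|\mu-\mu'|\le2^{p-1}\sqrt{D_{\rm KL}(\mu\|\mu')}\,\Big(\|X\|_{L^{2p}(\mu)}^p+\|X\|_{L^{2p}(\mu')}^p\Big).$$
The first inequality follows by leaving the common mass in place [14, Theorem 6.15]. For the second, take densities $f,f'$ and write $|f-f'|=|\sqrt f-\sqrt{f'}|(\sqrt f+\sqrt{f'})$. Then use Cauchy–Schwarz and $\int(\sqrt f-\sqrt{f'})^2\le D_{\rm KL}(\mu\|\mu')$.

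**(P3)** Let $M$ be a martingale that starts at $0$, has increments bounded by $b$, and has predictable quadratic variation $\langle M\rangle$. For $q\ge2$, we have $\|M_n\|_q\le C_q(\|\langle M\rangle_n\|_{q/2}^{1/2}+b)$ [15, Theorem 21.1].

Let $\mathcal G_t$ be the history up to $s_t$, including $R_0,\dots,R_{t-1}$. Let $\mathcal F_t$ contain $a_t$ as well.

### A.1 Lemma 1

We begin with an auxiliary lemma.

**Lemma 4.** *For $1\le t\le n$, let $x_t$ be $\mathcal G_t$-measurable and $y_t$ be $\mathcal F_t$-measurable, all with values in one interval of length $b$. Suppose that $u_t:=\mathbb E[y_t\mid\mathcal G_t]-x_t\ge0$, and that $\mathbb E[x_{t+1}\mid\mathcal F_t]=y_t$ for $t<n$. Put $v_t=\operatorname{Var}(y_t\mid\mathcal G_t)$. Then $\mathbb E\sum_tv_t\le b^2$, and for $q\ge1$,*
$$\Big\|\sum_tu_t\Big\|_q\le C_qb,\qquad\Big\|\sum_tv_t\Big\|_q\le C_qb^2,\qquad\Big\|\sum_t(y_t-x_t)\Big\|_q\le C_qb.$$

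*Proof.* Translate the interval to $[0,b]$. Telescoping gives
$$\mathbb E\Big[\sum_{t\ge j}u_t\,\Big|\,\mathcal G_j\Big]=\mathbb E[y_n\mid\mathcal G_j]-x_j\le b.$$
We also have $v_t\le\mathbb E[y_t^2\mid\mathcal G_t]-x_t^2$ and $y_t^2\le\mathbb E[x_{t+1}^2\mid\mathcal F_t]$. Telescoping again gives $\mathbb E[\sum_{t\ge j}v_t\mid\mathcal G_j]\le b^2$.

Now apply Khasminskii's argument. For a positive integer $q$,
$$\Big(\sum_tu_t\Big)^q\le q!\sum_{t_1\le\dots\le t_q}u_{t_1}\cdots u_{t_q}.$$
Conditioning successively, from the last index to the first, bounds the expectation by $q!\,b^q$. The same argument bounds $\mathbb E(\sum_t v_t)^q$ by $q!\,b^{2q}$.

Finally, $\sum_t(y_t-x_t-u_t)$ is a martingale with increments bounded by $b$ and predictable quadratic variation $\sum_tv_t$, so P3 applies. Other values of $q$ follow from the monotonicity of $L^q$ norms. ∎

*Proof of Lemma 1.* Put $E_j=Q_j-Q^*$ and $F_j=V_j-V^*$. Then
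$$E_{j+1}(s,a)=\gamma\,\mathbb E[F_j(s')],\qquad E_j-F_j=\alpha\log(\pi_j/\pi^*).$$
Under $\mathbb P_k$, two processes satisfy the hypotheses of Lemma 4.

The *error process* is
$$x_t=\gamma^tF_{k-t}(s_t),\qquad y_t=\gamma^tE_{k-t}(s_t,a_t).$$
By (1), we may take $b=\gamma^k\Delta$. Its drift is $u_t=\gamma^t\alpha D_{\rm KL}(\pi_{k-t}\|\pi^*)(s_t)\ge0$.

The *value process* is
$$x_t=\sum_{j<t}\gamma^jR_j+\gamma^tV_{k-t}(s_t),\qquad y_t=\sum_{j<t}\gamma^jR_j+\gamma^tQ_{k-t}(s_t,a_t).$$
It is the error process plus a process with values in $[0,H]$, so we may take $b=H+\gamma^k\Delta$. Its drift is $u_t=\gamma^t\alpha D_{\rm KL}(\pi_{k-t}\|\nu)(s_t)\ge0$.

For the value process, $\gamma^tB_{k-t}$ equals $x_t-y_t$ with the sampled bonus and $-u_t$ with the averaged bonus. This proves (3).

For (4), fix a state and let $\bar E_j$ be the mean of $E_j$ under $\pi_j$. Since $e^{-F_j/\alpha}=\mathbb E_{\pi_j}e^{-E_j/\alpha}$,
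$$D_{\rm KL}(\pi_j\|\pi^*)=\frac{\bar E_j-F_j}{\alpha}=\log\mathbb E_{\pi_j}e^{-(E_j-\bar E_j)/\alpha}\le\frac{\operatorname{Var}_{\pi_j}(E_j)}{\alpha^2}.$$
The last step uses $|E_j-\bar E_j|\le\alpha$ and $e^x\le1+x+x^2$ for $|x|\le1$. So the left side of (4) is at most $\alpha^{-2}\,\mathbb E\sum_tv_t$ for the error process, and Lemma 4 completes the proof. ∎

### A.2 Lemma 2

Put $b=\gamma^k\Delta=\alpha\zeta$, $m=\lceil H\rceil$, $N=\lceil k/m\rceil$ and $t_i=\min\{im,k\}$. For $1\le i\le N$, block $i$ consists of the times $t_{i-1}<t\le t_i$. We have
$$1/8\le\gamma^m\le1/e,\qquad\zeta\le\gamma^k\le e^{-(N-1)}.$$
Consequently $\zeta\sqrt N\le1$, and $\zeta\sqrt N\le C_p\zeta^{1/p}$ when $p>1$.

For $0\le n\le k$, let $\mathbb P_k^n$ be the law of the infinite trajectory that follows $\mathbb P_k$ through time $n$ and uses $\pi^*$ afterwards.

**Step 1: replacing the bonus.** Let $\Xi_n=\sum_{t=1}^n\gamma^t(B_{k-t}-B^*)(s_t,a_t)$. We claim that, under $\mathbb P_k$,
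$$\|\Xi_n\|_q\le C_q\big(b+H\zeta\sqrt N\big).\tag{7}$$
With the sampled bonus, $\Xi_n=\sum_{t\le n}(x_t-y_t)$ for the error process, so Lemma 4 gives the claim.

With the averaged bonus, at each state,
$$B_j-B^*=\alpha D_{\rm KL}(\pi^*\|\pi_j)+\big(\mathbb E_{\pi^*}-\mathbb E_{\pi_j}\big)Q_j.$$
Let $\chi^2=\operatorname{Var}_{\pi_j}(\pi^*/\pi_j)$. The first term lies in $[0,\alpha\chi^2]$, and the second is at most $\chi\operatorname{Var}_{\pi_j}(Q_j)^{1/2}$ in absolute value. The exponent in $\pi^*/\pi_j=e^{(F_j-E_j)/\alpha}$ lies in $[-1,1]$, so $\chi^2\le e^2\operatorname{Var}_{\pi_j}(E_j)/\alpha^2$.

Let $v_t$ refer to the error process, and let $\sigma_t^2=\operatorname{Var}(Q_{k-t}(s_t,a_t)\mid\mathcal G_t)$. By Cauchy–Schwarz,
$$|\Xi_n|\le\frac{e^2\gamma^{-k}}{\alpha}\sum_{t\le k}v_t+\frac e\alpha\Big(\sum_{t\le k}v_t\Big)^{1/2}\Big(\sum_{t\le k}\sigma_t^2\Big)^{1/2}.$$
Given $\mathcal F_{t_{i-1}}$, the remaining trajectory has law $\mathbb P_{k-t_{i-1}}$. Apply Lemma 4 to its value process, use $\gamma^m\ge1/8$, and sum over the blocks:
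$$\Big\|\sum_{t\le k}\sigma_t^2\Big\|_q\le C_q\sum_{i=1}^N\big(H+\gamma^{k-t_{i-1}}\Delta\big)^2\le C_q(NH^2+\alpha^2).$$
Together with $\|\sum_tv_t\|_q\le C_qb^2$ and $\gamma^{-k}b\le\alpha$, this proves (7).

Now use (2), and couple $Z_0(s_k,a_k)$ with $Z^*(s_k,a_k)$ through their quantile functions. We obtain
$$d_p\big(Z_k(s_0,a_0),G_\#\mathbb P_k^k\big)\le\gamma^k\bar d_p(Z_0,Z^*)+C_p\big(b+H\zeta\sqrt N\big).\tag{8}$$

**Step 2: moments of the return.** Write
$$G=\sum_{t\ge0}\gamma^tR_t+\sum_{t=1}^n\gamma^tB_{k-t}(s_t,a_t)-\Xi_n+\sum_{t>n}\gamma^tB^*(s_t,a_t).$$
The first term is at most $H$. The second and third are controlled by (3) and (7). For the fourth, condition on $\mathcal F_n$ and apply (3) with $Q_0=Q^*$, letting the length of the sum tend to infinity. Thus, for every initial pair and all $n\le k$,
$$\|G\|_{L^q(\mathbb P_k^n)}\le C_q(H+\gamma^k\Delta).\tag{9}$$

**Step 3: replacing the policies, block by block.** Let $\kappa_i$ be the contribution of block $i$ to the sum in (4), so that $\sum_i\kappa_i\le\zeta^2$.

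The laws $\mathbb P_k^{t_i}$ and $\mathbb P_k^{t_{i-1}}$ agree on $\mathcal F_{t_{i-1}}$. Given that history, $G$ is a constant plus $\gamma^{t_{i-1}}$ times the return of the remaining trajectory. The two conditional laws of that trajectory are $\mathbb P_{k-t_{i-1}}^{t_i-t_{i-1}}$ and $\mathbb P_{k-t_{i-1}}^{0}$. By the chain rule, the KL divergence of the first from the second has expectation at most $\gamma^{-2t_i}\kappa_i$.

Apply P2 conditionally, using (9) with $k-t_{i-1}$ in place of $k$. Averaging with P1 and Jensen's inequality gives
$$d_p\big(G_\#\mathbb P_k^{t_i},G_\#\mathbb P_k^{t_{i-1}}\big)\le C_p\big(\gamma^{t_{i-1}}H+b\big)\big(\gamma^{-t_i}\sqrt{\kappa_i}\big)^{1/p}.$$

Sum over $i$. Since $\gamma^{-t_i}\sqrt{\kappa_i}\le\gamma^{k-t_i}$, the terms containing $b$ add up to at most $C_pb$. The terms containing $H$ add up to at most
$$C_pH\sum_{i=1}^Ne^{-(i-1)(1-1/p)}\kappa_i^{1/(2p)}.$$
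For $p=1$, Cauchy–Schwarz bounds this by $C_1H\zeta\sqrt N$. For $p>1$, summing the geometric series bounds it by $C_pH\zeta^{1/p}$.

Finally, $G_\#\mathbb P_k^0=Z^*(s_0,a_0)$, $N\le1+k/H$ and $b\le2\gamma^k\bar d_p(Z_0,Z^*)$. Combining these facts with (8) proves the lemma. ∎

### A.3 Theorem 1

**Upper bound.** We have $\Delta\le2D$. By (3) with $Q_0=Q^*$, each $Z^*(s,a)$ has $L^p$ norm at most $C_pH$. Hence each $Z_0(s,a)$ has $L^p$ norm at most $C_pH+D$. By (2) and (3), for every $j$,
$$\bar d_p(Z_j,Z^*)\le C_p(H+\gamma^jD).\tag{10}$$

Let $J$ be the least $j\ge0$ with $2\gamma^jD\le\alpha$. If $1\le k\le J$, then $\psi_p(k)\ge\varepsilon_k\ge1/4$, and (10) suffices.

If $k>J$, apply Lemma 2 to $Z_J$ with $k-J$ iterations. Its parameter satisfies $\zeta\le2\varepsilon_k$, and
$$1+(k-J)/H\le1+(k-J)\log(1/\gamma)=\log(e\,\varepsilon_J/\varepsilon_k)\le\log(e\,\varepsilon_0/\varepsilon_k).$$
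It remains to bound $\gamma^{k-J}\bar d_p(Z_J,Z^*)$. For $J=0$, this is at most $\gamma^kD$. For $J\ge1$, we have $\gamma^{k-J}=\varepsilon_k/\varepsilon_J\le4\varepsilon_k$, so (10) bounds it by $C_p(H\varepsilon_k+\gamma^kD)$.

**Lower bound.** The choice $Z_0=Z^*+D$ gives $\mathcal E_p(k)\ge\gamma^kD$. It therefore suffices to prove
$$\mathcal E_p(k)\ge cH\psi_p(k)-C_p\gamma^kD.\tag{11}$$
Here and below, $c$ denotes a positive absolute constant.

*Step 1: the MDP.* Let $r$ be the least integer with $\rho:=\gamma^r\le1/4$, so that $\rho>1/8$. For $p>1$, let $N=1$. For $p=1$, let $N$ be the least positive integer with $\rho^N\le\varepsilon_k/\varepsilon_0$, so that $N\ge c\log(e\,\varepsilon_0/\varepsilon_k)$.

Put $t_i=1+ir$ for $0\le i<N$. In both cases,
$$\rho^{N-1}\ge\varepsilon_k,\qquad t_{N-1}\le k.$$
For $N=1$ this is clear. For $N\ge2$ it follows from $\rho^{N-1}>\varepsilon_k/\varepsilon_0\ge\gamma^k$.

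The actions are $\pm1$, and only the *decisions* $\xi_i=a_{t_i}$ have any effect. If $\xi_i=-1$, set $\omega_i=0$. If $\xi_i=+1$, let $\omega_i$ be an independent fair sign. The reward is $(1+\omega_i)/2$ at the times $t_i\le t<t_i+r$, and it is $0$ at all other times. The state records the time, capped at $1+Nr$, together with the past values of $\xi_i$ and $\omega_i$. This is a finite MDP.

No action affects any mean reward, so $\pi^*$ is uniform and $B^*=0$. From the initial state, the discounted reward sum is
$$Y=\text{const}+h\sum_{i<N}\rho^i\omega_i,\qquad h=\gamma H(1-\rho)/2\ge3H/16.$$

Let $X_i=\xi_0+\dots+\xi_{i-1}$ and $b=\alpha\varepsilon_k/8\le\gamma^kD$. At the pairs $(s,a)$ that determine all $N$ decisions, set $Z_0=Z^*+\gamma^{-k}b\operatorname{sgn}(X_N)$. Elsewhere set $Z_0=Z^*$. Then $\bar d_p(Z_0,Z^*)\le D$.

*Step 2: the policies.* Put $\tau_i=\alpha\gamma^{t_i}$. Then $\sum_ib/\tau_i\le\frac43\,b/(\alpha\gamma\rho^{N-1})\le\frac12$. Define functions on $\mathbb Z$ by $W_N=b\operatorname{sgn}$ and
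$$W_i(x)=\tau_i\log\frac{e^{W_{i+1}(x+1)/\tau_i}+e^{W_{i+1}(x-1)/\tau_i}}2.$$
They are nondecreasing, with values in $[-b,b]$. Since $F_j=\alpha\log\mathbb E_{\pi^*}e^{E_j/\alpha}$, backward induction shows that the error process has $x_{t_i}=W_i(X_i)$ and $y_{t_i}=W_{i+1}(X_{i+1})$, and that it is constant between decisions.

Let $\delta_i=\frac12\big(W_{i+1}(X_i+1)-W_{i+1}(X_i-1)\big)\in[0,b]$. Then
$$\mathbb P_k(\xi_i=\pm1\mid\mathcal G_{t_i})=\frac{1\pm\tanh(\delta_i/\tau_i)}2,\tag{12}$$
$$b\operatorname{sgn}(X_N)-W_0(0)=\sum_i\xi_i\delta_i-\Lambda,\qquad\Lambda=\sum_i\tau_i\log\cosh(\delta_i/\tau_i).\tag{13}$$
Moreover, $0\le\Lambda\le\sum_ib^2/(2\tau_i)\le b/4$.

*Step 3: the total bias.* Let $\mathbb E^*$ denote expectation under $\pi^*$, for which the decisions are independent fair signs. Since $\delta_i$ depends only on earlier decisions, $\mathbb E^*[X_N\xi_i\delta_i]=\mathbb E^*\delta_i$. Multiplying (13) by $X_N$ and taking expectations gives
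$$\sum_i\mathbb E^*\delta_i\ge\tfrac34b\,\mathbb E^*|X_N|\ge\tfrac34b\sqrt{N/3}.$$
The last step is Hölder's inequality with $\mathbb E^*X_N^2=N$ and $\mathbb E^*X_N^4\le3N^2$.

By (12), the law of the decisions under $\mathbb P_k$ has density at least $\prod_i(1-b/\tau_i)\ge1/2$ with respect to the uniform law. Also $\tanh x\ge3x/4$ on $[0,1]$. Hence
$$\sum_i\rho^i\,\mathbb E_{\mathbb P_k}\xi_i\ge\frac3{8\alpha\gamma}\sum_i\mathbb E^*\delta_i\ge c\,\varepsilon_k\sqrt N.\tag{14}$$

*Step 4: the distance.* Let $\mu$ be the law of $Y$ when the decisions follow $\mathbb P_k$. The law of $Y$ under $\pi^*$ is $Z^*(s_0,a_0)$.

Suppose $p=1$, and let $\varphi=h\sum_i\rho^i|\omega_i|$. If two strings $\omega$ first differ at index $i$, their values of $Y$ differ by at least $h\rho^i/3$, and their values of $\varphi$ differ by at most $4h\rho^i/3$. So $\varphi$ is a $4$-Lipschitz function of $Y$. Since $|\omega_i|=(1+\xi_i)/2$, inequality (14) gives
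$$d_1(\mu,Z^*(s_0,a_0))\ge cH\varepsilon_k\sqrt N\ge cH\psi_1(k).$$

Suppose $p>1$. Then $Y$ takes three values spaced $h$ apart. By (14), the two laws give masses to the middle value that differ by at least $c\,\varepsilon_k$. Hence $d_p(\mu,Z^*(s_0,a_0))\ge cH\varepsilon_k^{1/p}$.

It remains to compare $\mu$ with $Z_k(s_0,a_0)$. No decision is made after time $k$. So (2) represents $Z_k(s_0,a_0)$ as the sum of $Y$, the shift $b\operatorname{sgn}(X_N)$, and the discounted bonuses. Since $B^*=0$, these bonuses add up to $\sum_t(x_t-y_t)$ or to $-\sum_tu_t$ for the error process, whose values lie in $[-b,b]$. Lemma 4 gives $d_p(Z_k(s_0,a_0),\mu)\le C_pb\le C_p\gamma^kD$. This proves (11). ∎

### A.4 Lemma 3

From now on, $C$ may depend on $p$, the MDP, the schedule and $Z_0$, but not on $k$, $s$ or $a$. Put $U_k=(Q_k-Q^\circ)/\alpha_k$ and $\lambda_k=\gamma\alpha_k/\alpha_{k+1}$, so that $\lambda_k\to\lambda<1$. Let
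$$I_k(s)=\int e^{U_k(s,a)-g(s,a)/\alpha_k}\,\nu(da\mid s).$$
Then $V_k-V^\circ=\alpha_k\log I_k$, and so
$$U_{k+1}(s,a)=\lambda_k\,\mathbb E[\log I_k(s')],\qquad\pi_k=e^{U_k-g/\alpha_k}/I_k.\tag{15}$$

Since $g\ge0$ almost everywhere, $\nu_0e^{-\|U_k\|_\infty}\le I_k\le e^{\|U_k\|_\infty}$. Thus
$$\|U_{k+1}\|_\infty\le\lambda_k\big(\|U_k\|_\infty+\log(1/\nu_0)\big).$$
It follows that $M:=\sup_k\|U_k\|_\infty$ is finite, which is the $O(\alpha_k)$ value bound of [8]. Also $\pi_k\le e^{2M}/\nu_0$ almost everywhere.

Let $\overline U=\limsup_kU_k$ and $\underline U=\liminf_kU_k$. We have $e^{-g/\alpha_k}\to\mathbf 1\{g=0\}$ almost everywhere. Applying Fatou's lemma to the bounded integrands in $I_k$ and in (15) gives
$$\overline U\le\Phi_\lambda\overline U,\qquad\underline U\ge\Phi_\lambda\underline U.$$
Iterating the monotone contraction $\Phi_\lambda$ yields $\overline U\le U^\lambda\le\underline U$. So $U_k\to U^\lambda$ pointwise. By (15) and dominated convergence, $\pi_k(\cdot\mid s)\to\pi^\lambda(\cdot\mid s)$ in total variation.

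In a gapped MDP, the actions outside $\mathcal A^\circ(s)$ contribute at most $e^{M-g_0/\alpha_k}$ to $I_k(s)$, while those inside contribute at least $\nu_0e^{-M}$. Therefore
$$\|U_{k+1}-U^\lambda\|_\infty\le\lambda\|U_k-U^\lambda\|_\infty+C\big(|\lambda_k-\lambda|+e^{-g_0/\alpha_k}\big),$$
$$\sup_sD_{\rm TV}(\pi_k,\pi^\lambda)(s)\le C\big(\|U_k-U^\lambda\|_\infty+e^{-g_0/\alpha_k}\big).$$
This gives uniform convergence. For a geometric schedule, $\lambda_k=\lambda$ and $\sum_k\lambda^{-k}e^{-g_0/\alpha_k}<\infty$, which gives the rate $O(\lambda^k)$. ∎

### A.5 Theorem 2

**Condition 1 implies conditions 2 and 3.** Let $\pi$ be a stationary policy and $B$ a bounded function. Let $Z^{\pi,B}$ be the law under $\pi$ of $\sum_{t\ge0}\gamma^tR_t+\sum_{t\ge1}\gamma^tB(s_t,a_t)$. We claim that, at every initial pair,
$$d_p(Z_k,Z^{\pi,B})\le C\gamma^k+\sum_{t=1}^k\gamma^t\big\|(B_{k-t}-B)(s_t,a_t)\big\|_{L^p(\mathbb P_k)}+C\Big(\sum_{t=1}^k\gamma^{pt}\,\mathbb E^\pi D_{\rm TV}(\pi_{k-t},\pi)(s_t)\Big)^{1/p}.\tag{16}$$
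The first two terms pay for truncating both returns at time $k$ and for replacing the bonuses in (2) by $B$. For the third, couple the two trajectories with common transitions and maximally coupled actions until their actions first differ. This happens at time $t$ with probability at most $\mathbb E^\pi D_{\rm TV}(\pi_{k-t},\pi)(s_t)$. On that event, the truncated returns differ by at most $C\gamma^t$.

Suppose that $\alpha_k\to\alpha>0$, and define $Q^*$ at temperature $\alpha$. Since $Q^*/\alpha_k\to Q^*/\alpha$ uniformly,
$$\|Q_{k+1}-Q^*\|_\infty\le\gamma\|Q_k-Q^*\|_\infty+o(1).$$
Hence $Q_k$, $\log\pi_k$ and $B_k$ converge uniformly to $Q^*$, $\log\pi^*$ and $B^*$. Then (16) with $(\pi,B)=(\pi^*,B^*)$ gives $\bar d_p(Z_k,Z^*)\to0$.

Suppose that $\alpha_k\to0$, and take $(\pi,B)=(\pi^{\gamma/\beta},0)$. The densities $\pi_j$ are uniformly bounded by Lemma 3, so $\int\pi_j|\log\pi_j|^p\,d\nu\le C$. Therefore, for either bonus,
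$$\|B_{k-t}(s_t,a_t)\|_{L^p(\mathbb P_k)}\le C\alpha_{k-t}.\tag{17}$$
By Lemma 3 and dominated convergence, the right side of (16) tends to $0$. In a gapped MDP it does so uniformly in the initial pair.

**Each of conditions 2 and 3 implies condition 1.** Either condition gives pointwise convergence in $d_1$ for all the chains of Section 5.

*The temperatures converge.* In the short chain, the means converge, so (5) shows that $\alpha_k\eta_k$ converges. The function $\alpha\mapsto-\alpha\log\frac{1+e^{-1/\alpha}}2$ is continuous, tends to $0$ as $\alpha\downarrow0$, and is strictly increasing by the power mean inequality. Since $(\alpha_k)$ is bounded, it converges. If the limit is positive, condition 1 holds with $\beta=1$. Assume from now on that $\alpha_k\to0$.

*The distributions reveal $f_k$.* Let $\mu_f$ give the masses $f/2$, $1-f$ and $f/2$ to the points $\gamma^2H$, $\gamma^2H+\gamma/2$ and $\gamma^2H+\gamma$. Comparing the middle atoms gives
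$$d_p(\mu_f,\mu_{f'})\ge\tfrac\gamma2|f-f'|^{1/p}.\tag{18}$$
In the examples of Section 5, all densities are at most $2$, so (17) holds. Also, $\pi_j$ plays $-$ at a forced state with probability $1/(1+e^{1/\alpha_j})\to0$. It follows from (2) that
$$d_1\big(Z_{k+1}(\mathsf{start},+),\mu_{f_k}\big)\to0.$$
By (18), convergence of the distributions implies convergence of $f_k$. Hence $\ell_k$ converges in $[-\infty,\infty]$.

*The ratios converge.* In the short chain, $\ell_{k+1}=\lambda_k\eta_k$, where $\lambda_k=\gamma\alpha_k/\alpha_{k+1}$ and $\eta_k\to\log2$. So $\lambda_k$ has a limit $\lambda\in[0,\infty]$. Since $\alpha_k\to0$, we have $\lambda\ge\gamma$.

*The limit satisfies $\lambda<1$.* Suppose instead that $\lambda\ge1$. We construct a chain by a gliding hump argument. By (5),
$$\ell_k=\sum_{t=1}^k\theta_tw_k(t),\qquad w_k(t)=\eta_{k-t}\,\lambda_{k-1}\cdots\lambda_{k-t}.$$
Put $w_k(0)=\eta_k$. For fixed $0\le t<t'$, we have $\liminf_kw_k(t')/w_k(t)\ge1$.

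Assume that $\theta_1,\dots,\theta_T$ have been chosen. Take $k\ge3T+4$ so large that $w:=\max_{0\le t\le T}w_k(t)\ge1/2$ and $w_k(t')\ge w/2$ for all $T<t'\le3T+4$. Then
$$\sum_{t=T+1}^kw_k(t)-\sum_{t=1}^Tw_k(t)\ge(T+2)w-Tw\ge1.$$
Setting $\theta_{T+1},\dots,\theta_k$ all equal to $1$ forces $\ell_k\ge1$. Setting them all equal to $-1$ forces $\ell_k\le-1$. Later entries of $\theta$ do not affect $\ell_k$. Alternating the two choices produces a chain in which $\ell_k$ has no limit, a contradiction.

Thus $\alpha_{k+1}/\alpha_k\to\gamma/\lambda>\gamma$. ∎

### A.6 Theorem 3

(a) Put $\lambda=\gamma/\beta$. Insert (17) and the rate from Lemma 3 into (16):
$$\bar d_p(Z_k,Z^\lambda)\le C\gamma^k+C\beta^k\sum_{t\ge1}(\gamma/\beta)^t+C\lambda^{k/p}\Big(\sum_{t\ge1}(\gamma^p/\lambda)^t\Big)^{1/p}.$$
Both series converge, because $\gamma<\beta$ and $\gamma^p/\lambda\le\beta<1$.

(b) Take the disjoint union of the short chain and the cycle. Suppose that $\alpha_k\to0$ and $\bar d_p(Z_k,Z_\infty)=o(\beta_p^k)$.

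In the short chain, the two means of $Z_{k+1}$ at $\mathsf{fork}$ differ by $\gamma\alpha_k\eta_k$. This difference tends to $0$, and it lies within $o(\beta_p^k)$ of its limit. Hence
$$\alpha_k=o(\beta_p^k).\tag{19}$$

In the cycle, the bonus vanishes except at $\mathsf{fork}$, where $|B_k|\le\gamma^k$ by (6). So (2) gives $d_p(Z_{k+1}(\mathsf{start},+),\mu_{f_k})=O(\gamma^k)=o(\beta_p^k)$. By (18), $|f_{k+1}-f_k|=o(\beta_p^{pk})$. By (6), the sign of $f_k-\frac12$ alternates, and therefore
$$\tfrac12\tanh\frac{\gamma^k}{2\alpha_k}=\big|f_k-\tfrac12\big|\le|f_{k+1}-f_k|=o(\beta_p^{pk}).$$
Thus $\gamma^k/\alpha_k=o(\beta_p^{pk})$. Multiplying by (19) gives $\gamma^k=o(\beta_p^{(p+1)k})=o(\gamma^k)$, a contradiction. ∎

### A.7 Entropy with Respect to Counting Measure

For finite $\mathcal A$, replacing uniform $\nu$ by counting measure adds $\alpha_k\log|\mathcal A|$ to each bonus and leaves the policies unchanged.

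At a fixed temperature, the two operators are conjugate under translation by $\gamma\alpha H\log|\mathcal A|$. So Theorem 1 is unaffected.

Under a schedule, $Z_k$ is translated by $\log|\mathcal A|\sum_{j<k}\gamma^{k-j}\alpha_j$. This translation converges whenever $\alpha_k$ does, and it tends to $0$ if $\alpha_k$ does. For $\beta>\gamma$, it is $O(\beta^k)$ or $o(\beta^k)$ whenever $\alpha_k$ is. This transfers the positive statements of Theorems 2 and 3. The proofs of the negative statements first control $\alpha_k$ through a difference of two means, which a translation does not change. After that step the translation is negligible, and the rest of each proof applies as written.
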